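# On the non-existence of quantum gates for quaternionic Pfaffian point processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A projection determinantal point process can be sampled on a quantum computer by factorizing its kernel into Givens rotations and replacing each rotation by a gate. The same recipe covers the Pfaffian point processes that come from superconductors. A second family of Pfaffian point processes has self-adjoint quaternionic kernels, which admit equally short Givens factorizations. We ask whether quaternionic rotations can also be replaced by gates, and show that they cannot. First, a register of finitely many qubits suffices if and only if the kernel has rank or corank at most one, even when each gate may act on the whole register. Second, allowing infinite dimension and arbitrary entanglement, rotations on the two sides of a cut can be simulated locally if and only if the off-diagonal block of the kernel has rank at most three. Third, the failure is robust: a process on eight sites violates an explicit Bell inequality, built on the 27 lines of a cubic surface, that every quantum system obeys. This yields depth and communication lower bounds for approximate samplers. These processes nevertheless respect Tsirelson's bound.

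**Keywords.** Determinantal and Pfaffian point processes, quaternions, Givens rotations, quantum circuits, Bell inequalities.

## 1. Introduction

Determinantal point processes (DPPs) describe the positions of free fermions (Macchi, 1975), and this origin makes them easy to sample on a quantum computer. A rank-$r$ projection kernel on $N$ sites is brought to diagonal form by $\mathcal O(Nr)$ Givens rotations. Each rotation corresponds to a gate on two fermionic modes, and measuring the output of these gates yields a sample (Wecker et al., 2015; Jiang et al., 2018). Bardenet, Fanuel and Feller (2023) use this correspondence to turn parallel QR algorithms into shallow samplers, and extend it to Pfaffian point processes (PfPPs).

They recall two classes of PfPPs whose existence follows from a spectral condition. One is that of Koshida (2021), for which they give circuits. The other consists of the processes with a self-adjoint quaternionic kernel (Kargin, 2014; Kassel and Lévy, 2022), such as the cycle-rooted spanning forests of a graph with an $SU(2)$ connection (Kenyon, 2011). The linear algebra of this second class is that of DPPs, QR decompositions included. It is thus natural to ask: *what is the quantum gate of a quaternionic Givens rotation?*

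Earlier work does not settle this. The lack of a quaternionic tensor product (Adler, 1995) rules out the obvious Fock space, but not other encodings. Indeed, Fernandez and Schneeberger (2003) simulate circuits with quaternionic amplitudes using one extra qubit, and Barnum, Graydon and Wilce (2020) build composites of quaternionic systems inside complex quantum theory. In the other direction, McKague (2009) obtains Popescu–Rohrlich boxes from quaternionic amplitudes. His construction needs operations on distant systems that do not commute, whereas Givens rotations on disjoint sites do.

Our first contribution is that no finite register carries such gates when $2\le r\le N-2$ (Theorem 3.2). Our second, and main, contribution is the exact list of projection kernels for which two parties can simulate their own rotations without communicating (Theorem 4.2). Our third is a Bell inequality that makes the obstruction quantitative (Theorem 5.2). It implies that a bounded number of layers of nearest-neighbour quaternionic rotations can require depth $\Omega(N)$ on a line and $\Omega(\log N)$ on any architecture.

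These are not hardness results for sampling from a fully known kernel, which takes polynomial time on a classical computer; see e.g. Edelman, Jeong and Schaub (2026). They show that quaternionic processes have correlations that quantum mechanics cannot produce locally, so that a QR decomposition no longer describes a circuit.

Section 2 introduces the processes. Sections 3, 4 and 5 contain the three contributions. Section 6 describes what remains quantum, and Section 7 lists open questions. Three proofs are deferred to Appendix A.

**Notations.** We write $[N]=\{1,\dots,N\}$. The quaternions $\mathbb H$ have imaginary units $\mathsf i,\mathsf j,\mathsf k$. Scalars act on $\mathbb H^N$ on the right, and $(\mathbf e_i)$ is the canonical basis. The conjugate transpose of $\mathbf M$ is $\mathbf M^*$. Its submatrix with rows $S$ and columns $T$ is $\mathbf M_{S,T}$, and $\mathbf M_S=\mathbf M_{S,S}$. We abbreviate total variation to TV.

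## 2. Quaternionic Pfaffian point processes

### 2.1 Quaternionic determinants

For $z,w\in\mathbb C$, let $\chi(z+w\mathsf j)=\left(\begin{smallmatrix}z&w\\-\bar w&\bar z\end{smallmatrix}\right)$, and apply $\chi$ entrywise to matrices. This map preserves products and adjoints. Moreover, $\chi(\mathbf X)^\top\mathbf J=\mathbf J\chi(\mathbf X^*)$, where $\mathbf J$ is block diagonal with blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. For $\mathbf M$ self-adjoint and $\mathbf X$ square, the Moore and Study determinants are
$$\operatorname{qdet}\mathbf M=\operatorname{Pf}(\mathbf J\chi(\mathbf M)),\qquad \operatorname{Sdet}\mathbf X=\det\chi(\mathbf X).$$
The transformation rule for Pfaffians gives
$$\operatorname{qdet}(\mathbf X^*\mathbf M\mathbf X)=\operatorname{Sdet}(\mathbf X)\operatorname{qdet}(\mathbf M).\tag{1}$$
By the spectral theorem, $\operatorname{qdet}\mathbf M$ is the product of the eigenvalues of $\mathbf M$. The Study determinant is nonnegative, multiplicative and invariant under adjoints, and it factorizes on block-triangular matrices. It equals $1$ on unitaries and $\det^2$ on real matrices, and vanishes exactly when the columns are linearly dependent.

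### 2.2 The processes and their Givens factorization

**Definition 2.1 (QDPP).** Let $\mathbf K\in\mathbb H^{N\times N}$ be self-adjoint. We write $Y\sim\mathrm{QDPP}(\mathbf K)$ if $\mathbb P(S\subseteq Y)=\operatorname{qdet}\mathbf K_S$ for all $S\subseteq[N]$.

This is the PfPP with kernel $\mathbf J\chi(\mathbf K)$. It is a DPP when $\mathbf K$ is complex.

**Theorem 2.2 (Kargin, 2014, Theorem 1.3 and Proposition 3.1).** *The process exists if the spectrum of $\mathbf K$ lies in $[0,1]$. If $\mathbf K=\mathbf Q^*\mathbf Q$, where $\mathbf Q\in\mathbb H^{r\times N}$ has orthonormal rows, then $|Y|=r$ almost surely.*

We call such a $\mathbf Q^*\mathbf Q$ a *projection kernel*. For it, (1) gives
$$\mathbb P(Y=S)=\operatorname{Sdet}(\mathbf Q_{[r],S}),\qquad |S|=r.\tag{2}$$
By definition, $Y\cap B\sim\mathrm{QDPP}(\mathbf K_B)$ for every $B\subseteq[N]$.

A *Givens rotation* is a unitary matrix that differs from the identity only in a $2\times2$ principal block. It acts on kernels by $\mathbf K\mapsto\mathbf G\mathbf K\mathbf G^*$. As over $\mathbb C$, one rotation can zero out one of two entries in a row, so the usual QR schedules apply unchanged. In particular, for $N\geq 2$ every unitary is a product of Givens rotations, and every rank-$r$ projection kernel is reached from $\mathbf K_0=\mathbf I_r\oplus\mathbf 0$ by $\mathcal O(Nr)$ of them.

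## 3. From Givens rotations to gates

We start with a weak notion of gate, in which nothing is required to be local or unitary.

**Definition 3.1 (Gate model).** A gate model for $(N,r)$ consists of a density matrix $\rho_0$ on some $\mathbb C^d$, a quantum channel $\Phi_{\mathbf G}$ for each Givens rotation $\mathbf G$, and a positive operator-valued measure $(M_S)_{S\subseteq[N]}$. We require that, for every sequence of rotations,
$$\operatorname{tr}\big[M_S\,\Phi_{\mathbf G_m}\circ\dots\circ\Phi_{\mathbf G_1}(\rho_0)\big]=\mathbb P(Y=S),$$
where $Y\sim\mathrm{QDPP}(\mathbf U\mathbf K_0\mathbf U^*)$ and $\mathbf U=\mathbf G_m\cdots\mathbf G_1$.

For complex rotations, the fermionic circuits provide such a model with $d=2^N$.

**Theorem 3.2 (No finite register).** *A gate model for $(N,r)$ exists if and only if $\min(r,N-r)\le1$.*

The proof combines the following known lemma with the method that Scheiderer (2018) and Fawzi (2021) use to exclude semidefinite representations of convex sets.

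**Lemma 3.3 (Ge and Tang, 2018).** *The quartic form $\operatorname{Sdet}$ on $\mathbb H^{2\times2}\simeq\mathbb R^{16}$ is not a sum of squares of real quadratic forms.*

*Proof.* Let $b(x,y)$ be one of the quadratic forms, written as a function of the two columns. It vanishes when $x$ and $y$ are dependent. Since $b(x,0)=b(0,y)=0$, it is bilinear. Polarizing $b(x,xq)=0$ gives $b(x,yq)=-b(y,xq)$ for $q\in\mathbb H$. The case $q=1$ says that $b$ is antisymmetric, so $b(x,yq)=b(xq,y)$. Hence
$$b(x,y\mathsf{ij})=b(x\mathsf j,y\mathsf i)=b(x\mathsf{ji},y)=b(x,y\mathsf{ji}).$$
As $\mathsf{ij}=-\mathsf{ji}$, we get $b=0$, which contradicts $\operatorname{Sdet}\mathbf I=1$. ∎

**Proposition 3.4.** *There are no positive semidefinite matrices $\rho_{\mathbf X},E_{\mathbf W}\in\mathbb C^{d\times d}$ such that $\operatorname{tr}(\rho_{\mathbf X}E_{\mathbf W})=\operatorname{Sdet}(\mathbf X-\mathbf W)$ for all $\mathbf X,\mathbf W\in\mathbb H^{2\times2}$.*

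*Proof.* Assume they exist. Choose $\mathbf W_1,\dots,\mathbf W_m$ such that the $E_{\mathbf W_j}$ span all the $E_{\mathbf W}$. Consider the real algebraic set of pairs $(\mathbf X,F)\in\mathbb H^{2\times2}\times\mathbb C^{d\times d}$ with
$$\operatorname{tr}(FF^*E_{\mathbf W_j})=\operatorname{Sdet}(\mathbf X-\mathbf W_j),\qquad j\in[m].$$
It contains $(\mathbf X,\rho_{\mathbf X}^{1/2})$ for every $\mathbf X$. On this set, $FF^*-\rho_{\mathbf X}$ is orthogonal to each $E_{\mathbf W_j}$, so the displayed identity holds for every $\mathbf W$.

A semialgebraic set that projects onto $\mathbb R^{16}$ has a semialgebraic section $\mathbf X\mapsto F(\mathbf X)$, and a semialgebraic map is $C^2$ on a nonempty open set (van den Dries, 1998, Chapters 6 and 7). Take $\mathbf W$ in this open set, and let $h(\mathbf X)=E_{\mathbf W}^{1/2}F(\mathbf W+\mathbf X)$. Then $h$ is $C^2$ near $\mathbf 0$ and, in Frobenius norm, $\|h(\mathbf X)\|^2=\operatorname{Sdet}\mathbf X$.

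Thus $h$ and its differential vanish at $\mathbf 0$, and $s^{-2}h(s\mathbf X)$ tends to a quadratic map $h_2(\mathbf X)$ as $s\to0$. By homogeneity, $\operatorname{Sdet}\mathbf X=\|h_2(\mathbf X)\|^2$, contradicting Lemma 3.3. ∎

*Proof of Theorem 3.2.* The cases $r\in\{0,N\}$ are trivial. For $r=1$, start from $\chi(\mathbf K_0)/2$ on $\mathbb C^{2N}$, conjugate by $\chi(\mathbf G)$, and measure the index of the $2\times 2$ block. This returns $i$ with probability $\mathbf K_{ii}$, and is the encoding of Fernandez and Schneeberger (2003). For $r=N-1$, sample the missing site in the same way from $\mathbf I-\mathbf K$.

Now let $2\le r\le N-2$, and assume that a gate model exists. Keep the first $r-2$ sites full, rotate only the next four, and keep the others empty. On the four active sites, let $\mathbf K_{\mathbf X}$ be the projection onto the range of $\left(\begin{smallmatrix}\mathbf I\\ \mathbf X\end{smallmatrix}\right)$. Let $\mathbf U_{\mathbf W}$ be a unitary whose first two rows are $(\mathbf I+\mathbf W\mathbf W^*)^{-1/2}(-\mathbf W\ \ \mathbf I)$. By (1), the kernel $\mathbf U_{\mathbf W}\mathbf K_{\mathbf X}\mathbf U_{\mathbf W}^*$ gives
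$$\mathbb P(Y=[r])=\frac{\operatorname{Sdet}(\mathbf X-\mathbf W)}{\operatorname{qdet}(\mathbf I+\mathbf X^*\mathbf X)\operatorname{qdet}(\mathbf I+\mathbf W\mathbf W^*)}.$$
This probability also equals $\operatorname{tr}(\rho_{\mathbf X}E_{\mathbf W})$. Here $\rho_{\mathbf X}$ is the state after a sequence of rotations that produces $\mathbf K_{\mathbf X}$, and $E_{\mathbf W}$ is the image of $M_{[r]}$ under the adjoint channels of a factorization of $\mathbf U_{\mathbf W}$. Absorbing the denominators into $\rho_{\mathbf X}$ and $E_{\mathbf W}$ contradicts Proposition 3.4. ∎

## 4. From gates to Bell experiments

An unbounded register could store the kernel itself. But the fermionic gates are useful because they are local, and we now ask for locality alone. Split the sites into a set $A$, held by Alice, and its complement $B$, held by Bob.

**Definition 4.1 (Local model).** A local model of $\mathbf K$ across $(A,B)$ consists of a unit vector $\psi$ in a complex Hilbert space of any dimension, and projective measurements $(E_{\mathbf U,S})_{S\subseteq A}$ and $(F_{\mathbf V,T})_{T\subseteq B}$, indexed by the unitaries $\mathbf U$ of $\mathbb H^A$ and $\mathbf V$ of $\mathbb H^B$. We require that every $E$ commute with every $F$, and that
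$$\|E_{\mathbf U,S}F_{\mathbf V,T}\psi\|^2=\mathbb P(Y=S\cup T),\qquad Y\sim\mathrm{QDPP}\big((\mathbf U\oplus\mathbf V)\mathbf K(\mathbf U\oplus\mathbf V)^*\big).$$

By purification and Naimark dilation, this covers any shared mixed state followed by local channels and measurements. For complex kernels and unitaries, Fock space provides a local model across every cut.

**Theorem 4.2 (Kernels with a local model).** *A quaternionic projection kernel $\mathbf K$ has a local model across $(A,B)$ if and only if $\operatorname{rank}\mathbf K_{A,B}\le3$.*

Both directions use the cosine-sine decomposition. Write $\mathbf Q=(\mathbf Q_A\mid\mathbf Q_B)$, and multiply it on the left by a unitary that diagonalizes $\mathbf Q_A\mathbf Q_A^*=\mathbf I-\mathbf Q_B\mathbf Q_B^*$. The rows of each block are then orthogonal. After fixed unitaries on $A$ and $B$, we may therefore assume that
$$\mathbf Q=\left(\begin{array}{ccc|ccc}\boldsymbol\Gamma&0&0&\boldsymbol\Sigma&0&0\\0&\mathbf I_m&0&0&0&0\\0&0&0&0&\mathbf I_{m'}&0\end{array}\right).\tag{3}$$
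Here $\boldsymbol\Gamma=\operatorname{Diag}(c_i)$ and $\boldsymbol\Sigma=\operatorname{Diag}(s_i)$, with $c_i,s_i>0$ and $c_i^2+s_i^2=1$. Their common size $n=\operatorname{rank}\mathbf K_{A,B}$ is the number of *entangled modes*.

### 4.1 The case of at most three entangled modes

*Proof of sufficiency.* Apply (2) to the columns $S\cup T$ of $\mathbf Q(\mathbf U\oplus\mathbf V)^*$. The result vanishes unless the second and third block rows have full rank. In that case, a unitary on the columns $S$ brings the second block row to the form $(\mathbf 0\ \ \boldsymbol\Delta)$ with $\boldsymbol\Delta$ square, and likewise for $T$ and the third block row. By block triangularity,
$$\mathbb P(Y=S\cup T)=w\,w'\operatorname{Sdet}(\mathbf X\ \ \mathbf X'),\qquad \mathbf X\in\mathbb H^{n\times k},\quad \mathbf X'\in\mathbb H^{n\times(n-k)}.$$
Here $k=|S|-m=n+m'-|T|$, and $w,w'\geq0$. The pair $(w,\mathbf X)$ depends only on $(\mathbf U,S)$, and $(w',\mathbf X')$ only on $(\mathbf V,T)$.

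If $k\in\{0,n\}$, this is a product of two local terms. If $k=1<n$, then $\mathbf X$ is a vector $x$. Take $h$ orthogonal to the columns of $\mathbf X'$ with $\|h\|^2=\operatorname{qdet}(\mathbf X'^*\mathbf X')$. Then
$$\operatorname{Sdet}(x\ \ \mathbf X')=|h^*x|^2=\tfrac12\operatorname{tr}\big[\chi(xx^*)\chi(hh^*)\big].$$
The case $k=n-1$ is symmetric, and there is no other case when $n\le3$.

Let $\mathcal M$ be the real space of block-diagonal matrices whose block $k\in\{0,\dots,n\}$ is a real number if $k\in\{0,n\}$, and is $\chi$ of a self-adjoint $n\times n$ matrix otherwise. We have shown that
$$\mathbb P(Y=S\cup T)=\operatorname{tr}(\tilde E_{\mathbf U,S}\tilde F_{\mathbf V,T})$$
for positive semidefinite $\tilde E,\tilde F\in\mathcal M$, each supported on at most one block.

Unitaries acting on the $n$ entangled modes give $\mathbf X$ and $\mathbf X'$ arbitrary column spans. Hence the $\tilde E$ span $\mathcal M$, and so do the $\tilde F$. The law of $Y\cap B$ does not depend on $\mathbf U$, so neither does $\rho=\sum_S\tilde E_{\mathbf U,S}$. Since $\rho$ dominates every $\tilde E$, it is invertible. The same holds for $\sigma=\sum_T\tilde F_{\mathbf V,T}$.

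Let the parties share the vectorization of $\rho^{1/2}\sigma^{1/2}$, which has squared norm $\operatorname{tr}(\rho\sigma)=1$. Let them measure $\rho^{-1/2}\tilde E_{\mathbf U,S}\rho^{-1/2}$ and $(\sigma^{-1/2}\tilde F_{\mathbf V,T}\sigma^{-1/2})^\top$, as in Sikora and Varvitsiotis (2017). The outcome $(S,T)$ then has probability $\operatorname{tr}(\tilde E_{\mathbf U,S}\tilde F_{\mathbf V,T})$. ∎

### 4.2 The case of four entangled modes

If $n\ge4$, the parties can rotate four entangled modes and ignore the other sites. It thus suffices to exclude a local model for $\mathbf Q=(\boldsymbol\Gamma\mid\boldsymbol\Sigma)\in\mathbb R^{4\times8}$. Assume that one exists. We will show that moving a particle around three sites multiplies quaternionic phases in one order, while moving a hole multiplies them in the opposite order.

A *frame* is an unordered set of four orthogonal lines of $\mathbb H^4$. For each frame, fix a unitary whose adjoint has its columns on these lines. Record Alice's outcome as the span of her occupied lines, and Bob's as the span of his *empty* lines. The two subspaces have equal dimension almost surely. For planes with orthonormal bases $\mathbf u,\mathbf v\in\mathbb H^{4\times2}$, formula (2) gives the probability
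$$\operatorname{Sdet}(\boldsymbol\Gamma\mathbf u\ \ \boldsymbol\Sigma\mathbf v^\perp)=\operatorname{Sdet}(\boldsymbol\Sigma)\operatorname{Sdet}(\mathbf v^*\boldsymbol\Sigma^{-1}\boldsymbol\Gamma\mathbf u),$$
where $\mathbf v^\perp$ completes $\mathbf v$ to a unitary.

Let $g=\operatorname{Diag}(g_1,\dots,g_4)$, with unit quaternions $g_i$. Call a frame *$g$-real* if it is the image of a real frame under $g$. Since $g$ commutes with $\boldsymbol\Sigma^{-1}\boldsymbol\Gamma$, the Cauchy–Binet formula shows that, for real $\mathbf u$ and $\mathbf v$, the planes $g\mathbf u$ and $g\mathbf v$ have probability
$$\Big(\sum_{i<j}d_{ij}u_{ij}v_{ij}\Big)^2,\qquad d_{ij}=c_ic_j\prod_{l\ne i,j}s_l>0.\tag{4}$$
Here $u_{ij}=-u_{ji}$ is the minor of $\mathbf u$ on rows $i,j$.

Let $P_{ij}$ and $P'_{ij}$ be the projections of Alice and Bob for the plane $\operatorname{span}(\mathbf e_i,\mathbf e_j)$ in the canonical frame. By (4),
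$$P_{ij}\psi=P'_{ij}\psi=d_{ij}\varphi_{ij}$$
for some unit vectors $\varphi_{ij}=\varphi_{ji}$.

For $\{i,j,k,l\}=[4]$ and a unit quaternion $q$, consider the frame spanned by $\mathbf e_i\pm\mathbf e_jq$, $\mathbf e_k$ and $\mathbf e_l$. Let $X^k_{ij}(q)$ be Alice's observable in this frame that equals $\pm1$ on the outcome $\operatorname{span}(\mathbf e_k,\mathbf e_i\pm\mathbf e_jq)$, and $0$ on other outcomes. Let $Z^k_{ij}(q)$ be Bob's. Since $q$ and $-q$ define the same frame,
$$Z^k_{ij}(-q)=-Z^k_{ij}(q).\tag{5}$$

The next lemma is a self-testing statement in the spirit of Coladangelo, Goh and Scarani (2017). It is proved in Appendix A.1.

**Lemma 4.3 (Hopping operators).** *Let $X=X^k_{ij}(q)$ and $Z=Z^k_{ij}(q)$.*

*(i) We have $Z\varphi_{ki}=X\varphi_{kj}$. Both $X^2$ and $Z^2$ fix $\varphi_{ki}$ and $\varphi_{kj}$.*

*(ii) Suppose that $q=g_j\bar g_i$. Let $E$ be Alice's projection for the plane $g\mathbf u$ in a $g$-real frame, with $\mathbf u$ real and $u_{ki}u_{kj}\ne0$. Then $EZ\varphi_{ki}=(u_{ki}/u_{kj})\,E\varphi_{kj}$.*

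*Proof of necessity in Theorem 4.2.* Fix $g$, and give each $Z^k_{ij}$ the argument $g_j\bar g_i$. Take a real frame whose six planes have no vanishing minor, as is generically the case. Let $E$ be Alice's projection for one of the six planes of its image under $g$. Since $E$ commutes with Bob's operators, Lemma 4.3(ii) gives
$$EZ^3_{24}Z^3_{12}\varphi_{13}=\frac{u_{31}}{u_{32}}\frac{u_{32}}{u_{34}}E\varphi_{34}=EZ^3_{14}\varphi_{13},$$
$$EZ^2_{31}Z^3_{12}\varphi_{13}=\frac{u_{31}}{u_{32}}\frac{u_{23}}{u_{21}}E\varphi_{12}=-EZ^1_{32}\varphi_{13}.$$
The sum of the six projections $E$ fixes $\varphi_{13}$, because Alice sees a plane whenever Bob does. Summing over $E$ therefore removes it from both identities. Set $y(p)=Z^3_{12}(p)\varphi_{13}$. Letting $g$ vary, we obtain, for all unit quaternions $p$ and $q$,
$$Z^3_{24}(q)\,y(p)=Z^3_{14}(qp)\varphi_{13},\qquad Z^2_{31}(q)\,y(p)=-Z^1_{32}(pq)\varphi_{13}.\tag{6}$$

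By Lemma 4.3(i), $y(p)=X^3_{12}(p)\varphi_{23}$ is a unit vector. It is fixed by $Z^3_{24}(1)^2$ and $Z^2_{31}(1)^2$, since these fix $\varphi_{23}$ and commute with Alice's operators. Define
$$L(q)=Z^3_{24}(1)Z^3_{24}(q),\quad R(q)=Z^2_{31}(1)Z^2_{31}(q),\quad M(p)=X^3_{12}(p)X^3_{12}(1).$$
The first identity in (6) shows that $Z^3_{24}(q)y(p)=Z^3_{24}(1)y(qp)$, so $L(q)y(p)=y(qp)$. The second gives $R(q)y(p)=y(pq)$ in the same way. Finally, $M(p)y(1)=y(p)$, and $M(p)$ commutes with $L(q)$ and $R(q)$. Hence
$$y(qp)=L(q)M(p)y(1)=M(p)y(q)=R(q)M(p)y(1)=y(pq).$$
For $p=\mathsf i$ and $q=\mathsf j$, this reads $y(-\mathsf k)=y(\mathsf k)$. By (5), the unit vector $y(\mathsf k)$ equals its opposite, a contradiction. ∎

## 5. Lower bounds for approximate samplers

The previous proof uses exact probabilities and infinitely many frames. We now give a finite, robust test for the kernel
$$\mathbf K_\star=\frac12\begin{pmatrix}\mathbf I_4&\mathbf I_4\\\mathbf I_4&\mathbf I_4\end{pmatrix}.$$
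By Theorem 4.2, no such test exists for a projection kernel with fewer sites or smaller rank.

### 5.1 An experiment on the 27 lines

Let $\tau_1,\dots,\tau_5$ be the matrices $\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&q\\\bar q&0\end{smallmatrix}\right)$ for $q\in\{1,\mathsf i,\mathsf j,\mathsf k\}$. Then $\gamma_m=\left(\begin{smallmatrix}0&\tau_m\\\tau_m&0\end{smallmatrix}\right)$ and $\gamma_6=\mathbf I_2\oplus(-\mathbf I_2)$ are six anticommuting self-adjoint involutions of $\mathbb H^4$.

Consider the 27 *labels*
$$p_i=\{i\},\qquad p_i'=[6]\setminus\{i\},\qquad p_{ij}=[6]\setminus\{i,j\}.$$
Group them into 45 *triples*: $\{p_i,p'_j,p_{ij}\}$ for $i\ne j$, and $\{p_{ij},p_{kl},p_{mn}\}$ for $\{i,j,k,l,m,n\}=[6]$. This is Schläfli's description of the lines and tritangent planes of a cubic surface. A related labelling by Pauli operators appears in Lévay et al. (2009).

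Let $\mathbf R_p=\prod_{m\in p}\gamma_m$, in increasing order. Since $|p|\in\{1,4,5\}$, this is a self-adjoint involution. We have
$$\mathbf R_p\mathbf R_{p'}=(-1)^{|p||p'|-|p\cap p'|}\mathbf R_{p'}\mathbf R_p.$$
Each $\mathbf R_p$ anticommutes with some $\gamma_m$, so both its eigenspaces are planes. The three matrices of a triple commute, and their product is $\pm\mathbf I$.

For each triple $t$, choose a unitary $\mathbf U_t$ such that $\mathbf U_t\mathbf R_p\mathbf U_t^*$ is diagonal for all $p\in t$. The signs on each diagonal split $[4]$ into two pairs. The three splittings are distinct, since otherwise one of the matrices would be $\pm\mathbf I$. For each label $p$, also choose a unitary $\mathbf V_p$ such that $\mathbf V_p\mathbf R_p\mathbf V_p^*$ is diagonal.

Draw $(t,p)$ uniformly among the 135 *flags*, that is, the pairs with $p\in t$. Alice receives $t$ and answers $S\subseteq[4]$. Bob receives $p$ and answers $T\subseteq[4]$. Define the score
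$$a=\begin{cases}0&\text{if }|S|\ne2,\\2&\text{if $|S|=2$ and the diagonal of $\mathbf U_t\mathbf R_p\mathbf U_t^*$ is constant on $S$},\\-1&\text{otherwise},\end{cases}$$
and define $b$ in the same way from $T$ and $\mathbf V_p$. When $|S|=2$, the three labels $p\in t$ give $a$ the values $2,-1,-1$ in some order.

**Proposition 5.1.** *If $(S,T)$ is drawn from $\mathbf K_\star$ rotated by $\mathbf U_t\oplus\mathbf V_p$, then $a=b$ almost surely, and $\mathbb P(|S|=2)=3/8$.*

*Proof.* By (2), the sample selects four independent columns of $(\mathbf U_t^*\mid\mathbf V_p^*)$. All eight columns are eigenvectors of $\mathbf R_p$, so exactly two of the selected ones lie in each eigenspace. If $|S|\ne2$, then $a=b=0$. Otherwise, Alice's two columns lie in a common eigenspace if and only if Bob's do. Finally, $S\sim\mathrm{QDPP}(\mathbf I/2)$ is a uniform subset of $[4]$. ∎

### 5.2 A Bell inequality

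**Theorem 5.2.** *If Alice and Bob obtain their answers by commuting projective measurements on a shared state, then*
$$\mathbb P(|S|=2)\le612\;\mathbb P(a\ne b).\tag{7}$$
*In particular, for some flag, their answers are at TV distance more than $1/1700$ from the law in Proposition 5.1.*

The case $\mathbb P(a\ne b)=0$ is close to a known fact. The bound of Haemers (1979) for the 27 lines also holds for quantum independent sets (Li and Zuiddam, 2021; Gao, Gribling and Li, 2022). To obtain an explicit constant, we use third moments instead of ranks.

Equip real functions on flags with the inner product of the uniform measure. Let $\mathcal A$ be the space of functions with $\sum_{p\in t}f(t,p)=0$ for all $t$, and $\mathcal B$ the space of functions of $p$ alone. Let $\Pi$ be the orthogonal projection onto $\mathcal W=\mathcal A\cap\mathcal B$. Call two distinct labels *adjacent* if they share a triple.

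**Lemma 5.3.**

*(i) For $f,g,h\in\mathcal W$, we have $\mathbb E[fgh]=0$.*

*(ii) On $\mathcal B$, the matrix of $18\,\Pi$ has entries $4$, $-2$ and $1$ for equal, adjacent and other pairs of labels.*

*(iii) For $f\in\mathcal A$ and $g\in\mathcal B$, both $\|f-\Pi f\|^2$ and $\|g-\Pi g\|^2$ are at most $\frac52\|f-g\|^2$.*

*Proof.* (i) For $f\in\mathcal W$, the triples $\{p_i,p_j',p_{ij}\}$ force $f(p_i)=x_i+s$, $f(p_i')=x_i-s$ and $f(p_{ij})=-x_i-x_j$, for some reals $x_i$ and $s$. The other triples force $\sum_ix_i=0$. Therefore
$$\sum_pf(p)^3=2\sum_ix_i^3-\sum_{i<j}(x_i+x_j)^3=0,$$
and the claim follows by polarization.

(ii) The adjacency graph of the 27 lines is strongly regular with parameters $(27,10,1,5)$. Its matrix $\mathbf A$ has eigenvalue $10$ on constants, and eigenvalues $1$ and $-5$ on their orthogonal complement. Each label lies in five triples, so
$$\sum_t\Big(\sum_{p\in t}g(p)\Big)^2=g^\top(5\mathbf I+\mathbf A)g.\tag{8}$$
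Thus $\mathcal W$ is the eigenspace for $-5$, and $18\,\Pi=3\mathbf I-3\mathbf A+\mathbf 1\mathbf 1^\top$ on $\mathcal B$.

(iii) Let $f'=f-\Pi f$ and $g'=g-\Pi g$. The projection onto $\mathcal A^\perp$ averages over each triple. By (8), it keeps at least a fraction $6/15$ of $\|g'\|^2$. Since $f'\in\mathcal A$, we get $\langle f',g'\rangle^2\le\frac35\|f'\|^2\|g'\|^2$. Hence $\|f-g\|^2\ge\|f'-g'\|^2\ge\frac25\max(\|f'\|^2,\|g'\|^2)$. ∎

*Proof of Theorem 5.2.* Let $\alpha(t,p)$ and $\beta(t,p)$ be the observables of $a$ and $b$, and $\psi$ the shared state. These are operator-valued elements of $\mathcal A$ and $\mathcal B$, with spectra in $[-1,2]$. Set
$$\hat\alpha=\Pi\alpha,\qquad\hat\beta=\Pi\beta,\qquad\sigma^2=\mathbb E[b^2],\qquad\varepsilon^2=\mathbb E[(a-b)^2].$$

Lemma 5.3(iii) extends coordinatewise to vector-valued functions. So $(\alpha-\hat\alpha)\psi$ and $(\beta-\hat\beta)\psi$ have $L^2$ norms at most $\sqrt{5/2}\,\varepsilon$. The functions $\beta\psi$ and $\hat\beta\psi$ have $L^2$ norms at most $\sigma$. By (ii), the spectrum of $18\hat\beta(t,p)$ lies between $-4-40-16$ and $8+20+32$, so $\hat\beta(t,p)$ has operator norm at most $10/3$.

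Expanding in a basis of $\mathcal W$ and using (i) gives $\mathbb E[\hat\beta\hat\alpha\hat\beta]=0$. As Alice's operators commute with Bob's,
$$\mathbb E[ab^2]=\mathbb E\langle(\beta-\hat\beta)\psi,\alpha\beta\psi\rangle+\mathbb E\langle\hat\beta\psi,\alpha(\beta-\hat\beta)\psi\rangle+\mathbb E\langle\hat\beta\psi,\hat\beta(\alpha-\hat\alpha)\psi\rangle.$$
By Cauchy–Schwarz,
$$\mathbb E[ab^2]\le\big(2+2+\tfrac{10}3\big)\sqrt{\tfrac52}\,\sigma\varepsilon\le\sqrt{135}\,\sigma\varepsilon\le\tfrac12(\sigma^2+135\varepsilon^2).$$
In other words, $\mathbb E\,w(a,b)\le0$ for $w(a,b)=2ab^2-b^2-135(a-b)^2$.

The law of $S$ given $t$ does not depend on $p$, so $\mathbb E[a^2]=\mathbb E[a^3]=2\,\mathbb P(|S|=2)$. Thus $\mathbb E\,w(a,a)=2\,\mathbb P(|S|=2)$. For $a,b\in\{-1,0,2\}$,
$$w(a,a)-w(a,b)=(2a-1)(a^2-b^2)+135(a-b)^2\le1224\cdot\mathbf 1_{a\ne b}.$$
Taking expectations proves (7). If the TV error is at most $\delta$ for all flags, Proposition 5.1 gives $3/8-\delta\le612\,\delta$, so $\delta>1/1700$. ∎

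### 5.3 Depth and communication

Split $N=4M$ sites into $M$ consecutive blocks, and let $\mathbf U=\mathbf U_1\oplus\dots\oplus\mathbf U_M$. This unitary is a product of at most six layers of nearest-neighbour Givens rotations.

Consider a circuit of two-register gates with a fixed wiring of depth $D$, on any number of registers of any dimension. Its initial state and its gates may depend on $\mathbf K$. Block $m$ has an input register, which first undergoes a channel depending on $\mathbf U_m$. It also has an output register, which is measured to give the points in that block. For complex kernels and rotations, $D=0$ suffices.

**Corollary 5.4 (Depth).** *Suppose that the circuit samples $\mathrm{QDPP}(\mathbf U\mathbf K\mathbf U^*)$ with TV error at most $1/1700$, for all such $\mathbf U$ and all projection kernels $\mathbf K$ of rank four. Then $2^{D+1}\ge M-1$. If the circuit consists of one register per block, on a line with nearest-neighbour gates, then $D\ge M-1$.*

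*Proof.* We use light cones as in Bravyi, Gosset and König (2018). The backward cone of an output contains at most $2^D$ inputs. If $M2^D<\binom M2$, there are two blocks such that neither has its input in the cone of the other's output. On a line with $D<M-1$, the two end blocks have this property.

Put $\mathbf K_\star$ on these two blocks and leave the others empty. After purification and in the Heisenberg picture, the two output measurements commute, and each depends only on its own block's unitary. This contradicts Theorem 5.2. ∎

Repetition amplifies the small constant in Theorem 5.2; see Appendix A.2.

**Corollary 5.5 (Communication).** *There is $c>0$ such that the following holds for all large $n$. Let Alice and Bob hold the two halves of $n$ copies of $\mathbf K_\star$, each knowing only their own rotation. If they share entanglement and exchange at most $cn$ qubits, then their sample has TV error at least $1-2^{-cn}$ for some pair of rotations.*

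## 6. What remains quantum

**Remark 6.1 (Two copies).** Expanding the Pfaffian in minors gives
$$\Big(\sum_S\operatorname{qdet}(\mathbf K_S)\prod_{i\in S}z_i\Big)^2=\det\big(\mathbf I+\chi(\operatorname{Diag}(z_i))\chi(\mathbf K)\big),\qquad z_i\in\mathbb R.$$
So the superposition of two independent copies of $\mathrm{QDPP}(\mathbf K)$ is $\mathrm{DPP}(\chi(\mathbf K))$ with the two modes of each site merged; compare the restriction of scalars in Kassel and Lévy (2022). The superposition therefore has local gates on $2N$ fermionic modes, although a single copy has none.

A single copy is also indistinguishable from a quantum system by tests that use only binary correlators. This separates our correlations from those of McKague (2009).

**Proposition 6.2 (Tsirelson's bound).** *Fix a projection kernel and a cut. There are real vectors $x_{\mathbf U,f}$ and $y_{\mathbf V,g}$ of norm at most one such that, after the rotation $\mathbf U\oplus\mathbf V$,*
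$$\mathbb E[f(Y\cap A)\,g(Y\cap B)]=\langle x_{\mathbf U,f},y_{\mathbf V,g}\rangle$$
*for all functions $f,g$ with values in $[-1,1]$.*

The proof is in Appendix A.3. By the theorem of Tsirelson (1980), any finite family of such correlators can be realized quantumly. In particular, the CHSH value never exceeds $2\sqrt2$.

## 7. Discussion

Quaternionic processes have reversible two-site dynamics, allow no signalling, can be sampled classically, and obey Tsirelson's bound. Yet four entangled modes take them outside quantum theory. Of the two classes of PfPPs recalled by Bardenet, Fanuel and Feller (2023), only Koshida's can thus be compiled rotation by rotation. Three questions remain open.

First, we do not exclude a circuit with $\mathcal O(Nr)$ gates whose parameters are computed from the whole kernel at once.

Second, Theorem 3.2 concerns exact sampling. We do not know how many qubits are needed to store a quaternionic kernel well enough to sample approximately after an arbitrary rotation.

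Finally, Theorem 4.2 concerns two parties. A kernel of rank three has a local model across every cut, but it may fail to have one when three parties rotate their sites independently.

## Appendix A. Mathematical details

### A.1 Proof of Lemma 4.3

Write $I=\{k,i\}$ and $J=\{k,j\}$, and take $g$ with $q=g_j\bar g_i$. For an angle $\theta$, consider the $g$-real frame spanned by
$$v^+=\mathbf e_i\cos\theta+\mathbf e_jq\sin\theta,\qquad v^-=-\mathbf e_i\sin\theta+\mathbf e_jq\cos\theta,\qquad\mathbf e_k,\qquad\mathbf e_l.$$
Let $F^\pm$ be Bob's projections for $\operatorname{span}(\mathbf e_k,v^\pm)$, and $Z_\theta=F^+-F^-$, so that $Z=Z_{\pi/4}$.

Apply (4) with Alice in the canonical frame. It shows that $F^\pm$ annihilates $\psi-d_I\varphi_I-d_J\varphi_J$, and that
$$\|F^+\varphi_I\|=\|F^-\varphi_J\|=|\cos\theta|,\qquad\|F^-\varphi_I\|=\|F^+\varphi_J\|=|\sin\theta|.$$
Hence $F^++F^-$ fixes $\varphi_I$ and $\varphi_J$. The same holds for Alice. This proves the claim about $X^2$ and $Z^2$, and gives $\langle\varphi_I,X\varphi_I\rangle=\langle\varphi_J,X\varphi_J\rangle=0$. Also, $\langle X\varphi_J,\varphi_I\rangle=0$, because $P'_I$ commutes with $X$.

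Formula (4) next gives $\langle\psi,XZ_\theta\psi\rangle=2d_Id_J\sin2\theta$, that is,
$$d_I^2\langle X\varphi_I,Z_\theta\varphi_I\rangle+d_J^2\langle X\varphi_J,Z_\theta\varphi_J\rangle+2d_Id_J\operatorname{Re}\langle X\varphi_J,Z_\theta\varphi_I\rangle=2d_Id_J\sin2\theta.\tag{9}$$
Since $Z_\theta\varphi_I=\varphi_I-2F^-\varphi_I$, the first inner product equals $-2\langle XF^-\varphi_I,F^-\varphi_I\rangle=\mathcal O(\theta^2)$. The second is $\mathcal O(\theta^2)$ for the same reason. As $F^-\varphi_I$ lies in the range of $P_I$, the third has modulus at most $2|\sin\theta|\,\|P_IX\varphi_J\|$.

Dividing (9) by $\theta$ and letting $\theta\downarrow0$ gives $\|P_IX\varphi_J\|\ge1$. So $X\varphi_J$ is a unit vector in the range of $P_I$. Symmetrically, $X\varphi_I$ is a unit vector in the range of $P_J$.

The first two terms of (9) therefore vanish for every $\theta$, and $\operatorname{Re}\langle X\varphi_J,Z_\theta\varphi_I\rangle=\sin2\theta$. Moreover, $\langle\varphi_I,Z_\theta\varphi_I\rangle=\cos2\theta$, the vectors $\varphi_I$ and $X\varphi_J$ are orthonormal, and $\|Z_\theta\varphi_I\|\le1$. Bessel's inequality is thus an equality. Arguing likewise for $\varphi_J$, we find
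$$Z_\theta\varphi_I=\cos2\theta\,\varphi_I+\sin2\theta\,X\varphi_J,\qquad Z_\theta\varphi_J=-\cos2\theta\,\varphi_J+\sin2\theta\,X\varphi_I.$$
Taking $\theta=\pi/4$ proves (i).

On $\varphi_I$ and $\varphi_J$, the projection $F^+$ acts as $(1+Z_\theta)/2$. Hence
$$P'_JF^+\psi=\sin\theta\,\big(d_I\cos\theta\,Z\varphi_I+d_J\sin\theta\,\varphi_J\big).$$
For (ii), choose $\theta$ such that $d_Iu_{ki}\cos\theta+d_Ju_{kj}\sin\theta=0$. Then $\sin\theta\cos\theta\ne0$, and $EF^+\psi=0$ by (4). Applying $E$ to the last display gives $EZ\varphi_I=(u_{ki}/u_{kj})E\varphi_J$. ∎

### A.2 Proof of Corollary 5.5

Consider the game in which Alice receives triples $t_1,\dots,t_m$ and Bob receives labels $p_1,\dots,p_m$, all independent and uniform. They answer $m$ subsets of $[4]$ each. They win if $a_i=b_i$ whenever $p_i\in t_i$, and $|S_i|=2$ for at least $m/4$ indices. By Proposition 5.1 and Hoeffding's inequality, the QDPP loses with probability at most $e^{-m/32}$.

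Suppose that an entangled strategy wins with probability $1-\nu$. Insert a uniform flag in a shared random coordinate, and draw the other questions privately. Since $\mathbb P(p_i\in t_i)=1/9$, this gives a strategy with $\mathbb P(a\ne b)\le9\nu$ and $\mathbb P(|S|=2)\ge(1-\nu)/4$. By (7), $\nu\ge1/22033$ for every $m$.

Jain, Pereszlényi and Yao (2014) prove the following. If a game has independent questions, $L$ pairs of answers and entangled value $1-\nu$, then $k$ parallel copies have entangled value at most $(1-\nu^3)^{\Omega(k/\log L)}$. For our game this is at most $2^{-\kappa k/m}$, with an absolute constant $\kappa>0$.

Fix $m$ so large that $\delta=2e^{-m/32}$ is below $1/2$ and has binary entropy at most $\kappa/(4m)$. Let $k=\lfloor n/m\rfloor$, and let $\mathcal E$ be the event that at most $\delta k$ of the $k$ games are lost. Without communication, a union bound over the set of lost games gives
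$$\mathbb P(\mathcal E)\le2^{\kappa k/(4m)}\,2^{-\kappa k/(2m)}=2^{-\kappa k/(4m)}.$$

Exchanging $cn$ qubits multiplies this bound by at most $4^{cn}$. Indeed, the players can teleport the qubits and guess the resulting classical transcript with shared randomness; see e.g. Jain and Kundu (2021). Under the QDPP, Hoeffding's inequality gives $\mathbb P(\mathcal E)\ge1-e^{-\delta^2k/2}$. For $c$ small enough, the TV distance averaged over the questions is therefore at least $1-2^{-cn}$. ∎

### A.3 Proof of Proposition 6.2

Let $\Psi\in\Lambda(\mathbb C^{2|A|})\otimes\Lambda(\mathbb C^{2|B|})$ be the wedge product of the columns of $\chi(\mathbf Q^*)$. Let $e_S$ be the Fock basis vector in which exactly the two modes of each site of $S$ are occupied. By (2), $\mathbb P(Y=S\cup T)=\langle e_S\otimes e_T,\Psi\rangle$. The correlator is thus $\langle\xi\otimes\eta,\Psi\rangle$, where
$$\xi=\Lambda(\chi(\mathbf U^*))\sum_Sf(S)e_S$$
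and $\eta$ is defined in the same way from $(\mathbf V,g)$.

Take a Schmidt decomposition $\Psi=\sum_m\lambda_mu_m\otimes v_m$. The correlator is the sum over $m$ of the products of $\sqrt{\lambda_m}\langle\xi,u_m\rangle$ and $\sqrt{\lambda_m}\langle\eta,v_m\rangle$. After separating real and imaginary parts, it suffices to bound the norms of these two sequences. The first has squared norm $\langle\xi,\rho^{1/2}\xi\rangle$, where $\rho$ is Alice's reduced state.

Absorb $\mathbf U$ into $\mathbf K$. Then $\rho$ is the quasi-free state with kernel $\chi(\mathbf K_A)$. By continuity, we may assume $\mathbf K_A\prec\mathbf I$. With $\mathbf L=\mathbf K_A(\mathbf I-\mathbf K_A)^{-1}$, we have $\rho=\Lambda(\chi(\mathbf L))/\det(\mathbf I+\chi(\mathbf L))$. Therefore
$$\langle e_S,\rho^{1/2}e_{S'}\rangle=\frac{\operatorname{Sdet}\big((\mathbf L^{1/2})_{S,S'}\big)}{\operatorname{qdet}(\mathbf I+\mathbf L)}\ge0$$
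if $|S|=|S'|$, and this matrix element is zero otherwise.

By the quaternionic Cauchy–Binet formula (Kargin, 2014, Theorem 2.1), the numerators sum over $S'$ to $\operatorname{qdet}\mathbf L_S$. These sum over $S$ to $\operatorname{qdet}(\mathbf I+\mathbf L)$. The matrix elements thus form a probability distribution, and $|f|\le1$ gives $\langle\xi,\rho^{1/2}\xi\rangle\le1$. The same argument applies to Bob. ∎
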